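# Exchangeability and Uniform P-Values: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

On-line testing of exchangeability with conformal martingales rests on a theorem of Vovk, Nouretdinov and Gammerman: a randomised confidence transducer turns exchangeable examples into independent, uniformly distributed p-values. The usual proofs first show that each p-value is conditionally uniform and then deduce independence by induction. This paper replaces both stages by one observation. At each point of the unit cube, the joint density of the p-values is the expectation of a sum, and the terms of this sum are the probabilities of all outcomes of a finite random experiment. Hence the density is 1. The proof covers arbitrary example spaces, strangeness measures and ties.

## Contents

1 Introduction
2 Problem
3 Confidence Transducers
4 Deleting Examples
References
Appendix: Proof of Theorem 1

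## 1 Introduction

The hypothesis of exchangeability is highly composite, and yet one can gamble against it as if it were simple. The reason is Theorem 1 of Vovk, Nouretdinov and Gammerman [12], which strengthens a result of Vovk [9]: under every exchangeable distribution, a randomised confidence transducer (now usually called a smoothed conformal transducer) outputs independent p-values, uniform in $[0,1]$. This paper gives a short proof of that theorem, with no additional assumptions.

The proof in [12] introduces a decreasing sequence of σ-algebras, the $n$th of which forgets the order of the first $n$ examples. It then has three tasks:

- to show that the $n$th p-value is uniform given the $n$th σ-algebra, ties included (this is quoted from [9]);
- to show that the later p-values are measurable with respect to that σ-algebra;
- to combine these facts by induction, using the tower property.

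The same plan is followed for more general models in [11], §8.7, and by Lardy and Pérez-Ortiz [5]. Its shortest versions known to us prove less than the full theorem. Shafer and Vovk ([8], Appendix A.1) start from events with exactly prescribed conditional probabilities, and set aside the existence of those probabilities. Angelopoulos, Barber and Bates ([1], Theorem 8.2) assume that there are no ties. A recent argument for a related family of ranks ([3], Appendix A.2) also proceeds by invariance and induction.

Our proof needs neither the σ-algebras nor any of the three tasks. It does not even use the uniformity of a single p-value, which comes out together with independence. We write the joint density in terms of one product, apply exchangeability once, and recognise the product as a probability. Ties are not a separate case.

The setting is described in §2 and the theorem is stated in §3. In §4 we illustrate the idea and trace its sources. The complete proof, which depends only on the definitions in §§2–3, is in the Appendix.

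## 2 Problem

We observe random *examples* $z_1,z_2,\ldots$ in an arbitrary measurable space $\mathbf Z$. For $z=(z_1,\ldots,z_N)$ and a permutation $\pi$ of $\{1,\ldots,N\}$, write
$$z^\pi:=(z_{\pi(1)},\ldots,z_{\pi(N)}).$$
The examples are *exchangeable* if $z^\pi$ has the same distribution as $z$ for all $N$ and $\pi$.

We also have random numbers $\theta_1,\theta_2,\ldots$, independent of each other and of the examples, each with the uniform distribution $U$ in $[0,1]$. At trial $n$ a number $p_n$ is to be computed from $z_1,\ldots,z_n$ and $\theta_n$. The sequence $p_1p_2\ldots$ should have distribution $U^\infty$ whenever the examples are exchangeable. Any fair betting scheme against $U^\infty$ then becomes a fair betting scheme against exchangeability.

## 3 Confidence Transducers

The definitions in this section are those of [12]. An *individual strangeness measure* is a family of measurable maps $A_n:\mathbf Z^n\to\mathbb R^n$, $n=1,2,\ldots$, that commute with permutations:
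$$A_n(z^\pi)=A_n(z)^\pi \tag{1}$$
for all $z\in\mathbf Z^n$ and all permutations $\pi$ of $\{1,\ldots,n\}$. We call the components of $(\alpha_1,\ldots,\alpha_n):=A_n(z_1,\ldots,z_n)$ *scores*. All scores are recomputed at every trial, and the maps $A_n$ for different $n$ need not be related.

Count the scores that are greater than the last one, and those tied with it:
$$g_n:=\#\{i\le n:\alpha_i>\alpha_n\},\qquad t_n:=\#\{i\le n:\alpha_i=\alpha_n\}\ge1 .$$
We write $g_n(z)$ and $t_n(z)$ for these counts computed from the first $n$ terms of a sequence $z$. The *randomised confidence transducer* outputs the p-values
$$p_n:=\frac{g_n+\theta_nt_n}{n}. \tag{2}$$

**Theorem 1** ([12]) *For every individual strangeness measure and every exchangeable distribution of the examples, the sequence $p_1p_2\ldots$ has distribution $U^\infty$.*

In the terminology of [12], the transducer (2) is a randomised E/U-transducer.

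## 4 Deleting Examples

The transducer converts an ordering of the examples into p-values. The idea of the proof is to go the other way, converting prescribed p-values $u_1,\ldots,u_N$ into an ordering. We delete the examples one by one. When $n$ remain, we delete one that could have received the p-value $u_n$ had it arrived last, choosing at random if there are several. The probability of producing a given ordering turns out to be $1/N!$ times the density of that ordering's p-values at $(u_1,\ldots,u_N)$.

For instance, let the examples be $0,1,2$, and let each score be the distance to the mean of the examples present. The initial scores are $1,0,1$. If $u_3\le2/3$, we first delete $0$ or $2$, and otherwise we delete $1$. The two remaining examples always tie. So we obtain either four orderings with probability $1/4$ each or two orderings with probability $1/2$ each. The average of the six densities is the sum of these probabilities, which is $1$ in both cases.

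**Remark** Several ingredients are borrowed. Reading the data backwards is the guiding idea of [9, 12]. The density of the p-values for fixed examples serves as the likelihood in the Bayes–Kelly algorithm (see [10]). For distinct real examples acting as their own scores, the deletions are deterministic and decode a permutation from its sequential ranks, as in Lehmer's code [6]. This bijection underlies the classical independence of sequential ranks (Rényi [7], Barndorff-Nielsen [2]). The step that we have not seen elsewhere is to randomise the decoding and identify its probabilities with the density.

**Remark** For real examples acting as their own scores, Henzi and Law [4] reduce ties to the classical case by attaching an independent continuous tie-breaker $\delta_i$ to each example. When scores are recomputed, this device no longer imitates (2) on fixed data. In the sequence $0,1,2$ above, the new example ties with the first one, and with no other, at both trials 2 and 3. The two tie-breaks are dependent, since $\mathbb P\{\delta_2>\delta_1,\ \delta_3>\delta_1\}=1/3\ne1/4$, whereas $\theta_2$ and $\theta_3$ are independent. Random deletion avoids the difficulty by making a fresh choice at each step.

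## Appendix

From measure theory we need only Fubini's theorem and the fact that a distribution in $[0,1]^\infty$ is determined by its finite-dimensional marginals. The indicator of a condition is denoted by $\mathbb I\{\cdot\}$.

### Proof of Theorem 1

It suffices to show that, for each $N$, the vector $(p_1,\ldots,p_N)$ has density $1$ in $(0,1]^N$. For $z\in\mathbf Z^N$ and $u\in(0,1]^N$, define the jointly measurable function
$$w(z,u):=\prod_{n=1}^N\frac{\mathbb I\{g_n(z)<nu_n\le g_n(z)+t_n(z)\}}{t_n(z)} .$$

*The product as a density.* If the examples $z$ are held fixed, (2) makes the $p_n$ independent and uniform in the intervals $(g_n/n,\,(g_n+t_n)/n]$, of lengths $t_n/n$. Their joint density at $u$ is then $N!\,w(z,u)$. For random examples, by Fubini's theorem, it is
$$N!\,\mathbb E\,w(z,u)=\mathbb E\sum_\pi w(z^\pi,u), \tag{3}$$
where $\pi$ ranges over the permutations of $\{1,\ldots,N\}$ and the equality holds by exchangeability. We show that the sum is always $1$.

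*The product as a probability.* Fix $z$ and $u$, and delete the indices $1,\ldots,N$ one at a time by the following rule.

> When $n$ indices remain, score their examples by $A_n$ and find the $\lceil nu_n\rceil$th largest score, counting repetitions. Delete an index chosen uniformly at random among those having this score.

By (1), the rule does not depend on the order in which the remaining examples are listed.

Suppose the remaining indices are $\pi(1),\ldots,\pi(n)$, and put $g:=g_n(z^\pi)$ and $t:=t_n(z^\pi)$. When the $n$ scores are sorted in decreasing order, those equal to the score of $\pi(n)$ fill the places $g+1,\ldots,g+t$. The place $\lceil nu_n\rceil$ is among these exactly when $g<nu_n\le g+t$. So $\pi(n)$ is deleted next with probability $\mathbb I\{g<nu_n\le g+t\}/t$, which is the $n$th factor of $w(z^\pi,u)$.

Thus $w(z^\pi,u)$ is the probability that the indices are deleted in the order $\pi(N),\ldots,\pi(1)$. Exactly one order occurs, so $\sum_\pi w(z^\pi,u)=1$, and the density (3) equals $1$. ∎
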